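# Retrieving Data Permutations in Growing Dimension: Asymptotics at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the probability $P_c$ of recovering the ordering of $n$ i.i.d. data points observed in isotropic Gaussian noise of standard deviation $\sigma$. Jeong, Dytso and Cardone found its first-order behavior for fixed $n$ as $\sigma\to0$ and as $\sigma\to\infty$. Here $n$ and $\sigma$ vary jointly. First, both of their limits are extended to all dimensions simultaneously, with closed-form constants. Second, in the critical regime $n\sigma\to s$, where the low noise law breaks down, the exact exponent $I(s)$ of $P_c$ is found for every data density. For smooth densities, $P_c$ itself is determined up to a factor $1+o(1)$, uniformly over $\sigma=O(1/n)$. Third, whenever $n\sigma\to\infty$, the exponent of $n!P_c$ is shown to be a Rényi mutual information of order infinity.

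## I. Introduction

A data analyst often needs only the ranking of a collection of records, while the records are perturbed by measurement noise or by a privacy mechanism. As the collection grows, its entries move closer together. The amount of noise that a ranking can tolerate therefore depends on the size of the collection.

Jeong, Dytso and Cardone [1] studied the optimal probability $P_c=1-P_e$ of retrieving the ordering of $\mathbf X\in\mathbb R^n$ from $\mathbf X+\sigma\mathbf Z$, with $\mathbf Z$ standard Gaussian. For fixed $n$, their Theorems 2 and 3 state that

$$
\lim_{\sigma\to0}\frac{P_e}{\sigma}=\sum_{i=1}^{n-1}\frac{f_{W_i}(0^+)}{\sqrt\pi},\qquad
\lim_{\sigma\to\infty}\sigma\Big(P_c-\frac1{n!}\Big)=\sum_{i=1}^{n-1}\frac{\alpha_i\mathbb E[W_i]}{\sqrt{2\pi}}, \tag{1}
$$

where the $W_i$ are the spacings of $\mathbf X$ and the $\alpha_i$ are volume ratios. A linear approximation of $P_e$ can be accurate only for $\sigma\ll n^{-2}$, and one of $n!P_c$ only for $\sigma\gg n$.

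Our goal is to cover the whole range of $\sigma$ for i.i.d. data with density $f$. The results are summarized below. In the first and last rows $n\ge2$ varies arbitrarily, and in the other rows $n\to\infty$.

| Regime | Result | Assumption on $f$ |
|---|---|---|
| $n\sigma\to0$ | $-\log P_c\sim n(n-1)\sigma\int f^2/\sqrt\pi$ | square integrable |
| $n\sigma\to s\in(0,\infty)$ | $-\log P_c=nI(s)+o(n)$ | none |
| $n\sigma$ bounded | $P_c\sim v(n\sigma)^{-1/2}e^{-nI(n\sigma)}$ | $f,f',f''$ bounded |
| $n\sigma\to\infty$ | $\log(n!P_c)=nJ_\infty(X;X+\sigma Z)+o(n)$ | tail condition (13) |
| $\sigma\to\infty$ | $\log(n!P_c)\sim\sigma^{-1}\sum_i\mathbb E[X_{i:n}]\mathbb E[Z_{i:n}]$ | finite variance |

Section II sets up the problem, and Section III gives bounds valid for all $n$ and $\sigma$. Section IV states the asymptotic results, whose proofs are in the appendices. The main result is Theorem 2, which gives the second and third rows.

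### A. Related work

The hypothesis testing formulation and the optimality of sorting come from [2]. The journal version [3] of [1] treats linear decoders for general continuous data. It also gives upper and lower bounds showing that $P_c$ decays at least exponentially in $n$.

The quantity $P_c$ is also the exact recovery probability for geometric planted matching in dimension one. For that model, [4] and [5] determine the order of the number of mismatches and identify the scales $\sigma\asymp n^{-2}$ and $\sigma\asymp n^{-1}$. When $n^2\sigma$ is bounded, Poisson approximation for close pairs [6] applies. These results concern typical behavior, whereas exact recovery is a rare event once $n^2\sigma\to\infty$.

The closest rare-event result is due to Deuschel and Zeitouni [7]. For a fixed smooth positive density on a square, they showed that the event that $n$ samples form an increasing chain is governed by a variational problem over curves. The fixed-$\sigma$ case of Theorem 3 is an analogue of their result, in dual form and with unbounded support. The dependence measure that appears there was introduced in [8] and [9]. To our knowledge, the critical exponent, its prefactor, and the uniformity in $(n,\sigma)$ are new.

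We borrow several techniques: the clique inequality of Moon and Moser [10], Hoeffding's formula for rank probabilities [11], Takahashi's Laplace transform method for one-dimensional gases [12], and van den Berg's exchange argument for Markov fields [13].

## II. Notation and Framework

**Notation.** Logarithms are natural. The standard Gaussian density, distribution function and tail function are $\phi$, $\Phi$ and $Q$, and $\phi_\sigma$ is the $\mathcal N(0,\sigma^2)$ density. The $i$-th smallest entry of $\mathbf x$ is $x_{i:n}$, and $\mathcal H=\{\mathbf x:x_1\le\dots\le x_n\}$. We write $(a\otimes b)(x,y)=a(x)b(y)$.

Let $X_1,\dots,X_n$ be i.i.d. copies of $X$, which has density $f$ and distribution function $F$. The decoder observes $Y_i=X_i+\sigma Z_i$, where the $Z_i$ are i.i.d. $\mathcal N(0,1)$ and independent of the data. The pair $(X_i,Y_i)$ has density $p(x,y)=f(x)\phi_\sigma(y-x)$.

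Two points $(x,y)$ and $(x',y')$ are *concordant* if $(x-x')(y-y')>0$, and *discordant* otherwise. A *chain* is a set of pairwise concordant points. Since sorting $\mathbf Y$ is optimal [2],

$$
P_c(n,\sigma)=\Pr\big(\{(X_i,Y_i)\}_{i\le n}\text{ is a chain}\big). \tag{2}
$$

This is positive and nonincreasing in $n$, and $P_c(0,\sigma)=P_c(1,\sigma)=1$. We write $G_n=n!P_c(n,\sigma)$ for the gain over guessing. Limits are taken along arbitrary sequences of pairs $(n,\sigma)$, with $f$ fixed.

## III. Probability of Correctness in Arbitrary Dimension

The first lemma is the Moon–Moser inequality [10] in our setting.

**Lemma 1.** *Let $r_k=P_c(k+1,\sigma)/P_c(k,\sigma)$ and $q=P_e(2,\sigma)$. Then $(1-r_k)/k$ is nonincreasing in $k\ge1$. In particular,*

$$
r_k\ge1-kq,\qquad r_k\ge r_j-\frac{k-j}{j}\quad(1\le j\le k). \tag{3}
$$

*Proof.* Let $k\ge2$ and $t_k=P_c(k,\sigma)$. Let $D_j$ be the event that the first $k$ points form a chain and point $k+1$ is discordant with point $j$ only. These $k$ events are disjoint and equally likely, so $t_k-t_{k+1}\ge k\Pr(D_k)$.

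The probability that both $\{1,\dots,k\}$ and $\{1,\dots,k-1,k+1\}$ index chains equals $\Pr(D_k)+t_{k+1}$. By conditioning on the first $k-1$ points and using Cauchy–Schwarz, it is at least $t_k^2/t_{k-1}$. Hence $1-r_k\ge k(r_{k-1}-r_k)$, that is, $(k-1)(1-r_k)\le k(1-r_{k-1})$. ∎

For $w\ge0$ on $\mathbb R^2$, define

$$
\|w\|_\otimes=\inf\Big\{\big(\|a\|_1\|b\|_1\big)^{1/2}:\ a,b\ge0,\ a\otimes b\ge w\text{ a.e.}\Big\}. \tag{4}
$$

This functional is countably subadditive: rescale each pair so that $\|a\|_1=\|b\|_1$, and add the pairs. Set

$$
\Lambda(\sigma)=2\log\|p\|_\otimes=\inf_{Q_X,Q_Y}D_\infty(P_{XY}\,\|\,Q_X\times Q_Y). \tag{5}
$$

This is the Lapidoth–Pfister information $J_\infty(X;Y)$ [8].

**Lemma 2.** *For all $n$ and $\sigma$, with the maximum taken over permutations,*

$$
G_n=\iint\prod_{i}p(x_{i:n},y_{i:n})\,d\mathbf x\,d\mathbf y
=\iint\max_{\pi}\prod_ip(x_i,y_{\pi_i})\,d\mathbf x\,d\mathbf y . \tag{6}
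$$

*Consequently,*

$$
1\le G_n\le e^{n\Lambda(\sigma)}. \tag{7}
$$

*Proof.* By (2), $G_n=(n!)^2\int_{\mathcal H\times\mathcal H}\prod_ip(x_i,y_i)$. This gives the first equality, which is a form of Hoeffding's formula [11]. The second holds because the monotone matching minimizes $\sum_i(x_i-y_{\pi_i})^2$. Taking $\pi$ to be the identity gives $G_n\ge1$. If $p\le a\otimes b$, then $G_n\le\|a\|_1^n\|b\|_1^n$. ∎

## IV. Joint Asymptotics in Dimension and Noise

### A. Low Noise Asymptotic

The following result is proved in Appendix A.

**Theorem 1.** *For every density $f$, if $n\ge2$ and $n\sigma\to0$, then*

$$
\frac{-\log P_c(n,\sigma)}{n(n-1)\sigma}\longrightarrow\frac{\|f\|_2^2}{\sqrt\pi}\in(0,\infty]. \tag{8}
$$

**Remark 1.** For fixed $n$ this is the first limit in (1), since the spacing formula in [1, Remark 2] sums to $\sum_if_{W_i}(0^+)=n(n-1)\|f\|_2^2$. Theorem 1 shows that the same constant governs the range $n^{-2}\ll\sigma\ll n^{-1}$, where $P_c\to0$.

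### B. Critical Noise Asymptotic

For $t\ge0$, let $\lambda(t)$ be the largest eigenvalue of the operator

$$
(K_th)(z)=\int e^{-t|z-z'|/2}h(z')\phi(z')\,dz'\quad\text{on }L^2(\phi). \tag{9}
$$

Let $\Psi$ be the inverse function of $t\mapsto t/\lambda(t)$. It does not depend on $f$. For $s>0$, define

$$
H_s(u)=\frac1s\int\Psi\big(se^uf(x)\big)\,dx,\qquad I(s)=\max_{u\in\mathbb R}\,\{1+u-H_s(u)\}. \tag{10}
$$

Appendix B shows that $\Psi$ is well defined and that the maximum is attained at a unique point $u_s$. It also proves our main result.

**Theorem 2.** *(i) For every density $f$, if $n\to\infty$ and $n\sigma\to s\in(0,\infty)$, then*

$$
-\frac1n\log P_c(n,\sigma)\longrightarrow I(s). \tag{11}
$$

*(ii) Suppose that $f$ is twice differentiable with $f,f',f''$ bounded. Then $v(s)=H_s''(u_s)$ is positive and, for every $S<\infty$,*

$$
\lim_{n\to\infty}\ \sup_{0<s\le S}\Big|\sqrt{v(s)}\;e^{nI(s)}P_c(n,s/n)-1\Big|=0. \tag{12}
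$$

**Remark 2.** The function $\Psi$ can be computed from an ordinary differential equation. Differentiating $K_th=\lambda(t)h$ twice gives $-h''-b\phi h=-t^2h/4$ with $b=t/\lambda(t)$. Since $h$ is positive and decays exponentially, $-\Psi(b)^2/4$ is the ground state energy of $-d^2/dz^2-b\phi(z)$.

### C. Moderate Noise Asymptotic

We now assume that

$$
\sum_{k\in\mathbb Z}\sqrt{\Pr(k\le X<k+1)}<\infty. \tag{13}
$$

By Cauchy–Schwarz, (13) holds if $\mathbb E|X|^{1+\epsilon}<\infty$ for some $\epsilon>0$. It implies that $C_f=\phi(0)\big(\int\sqrt f\big)^2$ is finite. The next result, proved in Appendix C, says that the upper bound in (7) is exponentially tight everywhere above the critical scale.

**Theorem 3.** *Assume (13). Then $\Lambda$ is finite and, if $n\to\infty$ and $n\sigma\to\infty$,*

$$
\frac1n\log\big(n!P_c(n,\sigma)\big)-\Lambda(\sigma)\longrightarrow0. \tag{14}
$$

*Moreover,*

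$$
\Lambda(\sigma)=\log(C_f/\sigma)+o(1)\quad\text{as }\sigma\to0. \tag{15}
$$

The three regimes combine into one formula.

**Corollary 1.** *Assume (13) and $f\in L^2$. Then $I(s)=\log(s/C_f)-1+o(1)$ as $s\to\infty$, and*

$$
\lim_{n\to\infty}\ \sup_{\sigma>0}\Big|\frac1n\log P_c(n,\sigma)+I(n\sigma)-\Lambda(\sigma)-\log\frac\sigma{C_f}\Big|=0 .
$$

*Proof.* Given a sequence $s_k>0$, use (11) to choose $n_k\to\infty$ such that $s_k/n_k\to0$ and $n_k^{-1}\log P_c(n_k,s_k/n_k)+I(s_k)\to0$. Applied to such sequences, Theorem 1 gives $I(0^+)=0$, Theorem 2 gives the continuity of $I$, and Theorem 3 with Stirling's formula gives the expansion at infinity.

For the uniform limit, it suffices to consider sequences along which $n\sigma$ converges in $[0,\infty]$. If the limit is finite, use (15) with Theorem 1 or 2. Otherwise use (14) and the expansion of $I$. ∎

In particular, $I$ is not linear, so (8) cannot be extended to all sequences with $n\sigma$ bounded.

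**Example 1.** Let $X\sim\mathcal N(0,1)$, let $\rho=(1+\sigma^2)^{-1/2}$, and let $g$ be the $\mathcal N(0,1+\rho)$ density. The density of $(X,\rho Y)$ equals

$$
g(x)g(y)\exp\Big(\operatorname{arsinh}\frac1\sigma-\frac{\rho(x-y)^2}{2(1-\rho^2)}\Big).
$$

Inserting this in (6) and applying Jensen's inequality gives, for all $n$ and $\sigma$,

$$
-\frac{\rho}{1-\rho}\sum_{i=1}^n\operatorname{Var}(Z_{i:n})\le\log(n!P_c)-n\operatorname{arsinh}\frac1\sigma\le0 .
$$

The sum is at most $n$ times the expected squared quadratic Wasserstein distance between the Gaussian law and its empirical measure. That expectation is $O(n^{-1}\log\log n)$ [14]. Hence $\Lambda(\sigma)=\operatorname{arsinh}(1/\sigma)$, and for fixed $\sigma$ these bounds determine $P_c$ up to a power of $\log n$. ⋄

### D. High Noise Asymptotic

Define

$$
m_n=\sum_{i=1}^n\mathbb E[X_{i:n}]\,\mathbb E[Z_{i:n}],\qquad m=\int_0^1F^{-1}(t)\Phi^{-1}(t)\,dt. \tag{16}
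$$

The following result is proved in Appendix D.

**Theorem 4.** *If $\mathbb E[X^2]<\infty$, then*

$$
\lim_{\sigma\to\infty}\ \sup_{n\ge2}\Big|\frac{\sigma\log(n!P_c(n,\sigma))}{m_n}-1\Big|=0,
\qquad\lim_{\sigma\to\infty}\sigma\Lambda(\sigma)=m. \tag{17}
$$

**Remark 3.** For fixed $n$, the proof is the classical normal scores calculation [11]. It needs only an exchangeable $\mathbf X$ with finite mean and no ties, and gives

$$
n!P_c=1+m_n/\sigma+o(1/\sigma). \tag{18}
$$

Summation by parts gives $m_n=\sum_i\mathbb E[W_i]\sum_{j>i}\mathbb E[Z_{j:n}]$. Since the $\mathbb E[W_i]$ can be arbitrary positive numbers, comparison with (1) evaluates the constants of [1]:

$$
\alpha_i=\frac{\sqrt{2\pi}}{n!}\sum_{j>i}\mathbb E[Z_{j:n}].
$$

**Remark 4.** The tail assumptions are needed. For any partition of $\mathbb R$ into intervals $A_k$, Cauchy–Schwarz gives

$$
\|p\|_\otimes\ge\sum_k\sqrt{\Pr(X\in A_k,\,Y\in A_k)} .
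$$

Taking unit intervals shows that $\Lambda\equiv\infty$ if (13) fails. Next, let $\Pr(X>t)=t^{-\gamma}$ for $t\ge1$, with $1<\gamma<2$, and split the line at $t=\sigma\log\sigma$. Then $\|p\|_\otimes\ge1-O(t^{-\gamma})+(t^{-\gamma}/2)^{1/2}$, so $\sigma\Lambda(\sigma)\to\infty$ although $m<\infty$. Thus no moment of order below two suffices in Theorem 4.

## Appendix A: Proof of Theorem 1

**Upper bound on $-\log P_c$.** We may assume $f\in L^2$. Then

$$
q=\sigma\int Q\Big(\frac{|w|}{\sqrt2}\Big)\int f(x)f(x+\sigma w)\,dx\,dw\le\frac{2\sigma\|f\|_2^2}{\sqrt\pi}.
$$

Thus $nq\to0$, and (3) gives $-\log P_c\le\binom n2q/(1-nq)$, as required.

**Lower bound on $-\log P_c$.** Fix $M$ and let $f_M=f1_{\{f\le M\}}$. Join two sample points by an edge if they are discordant, $f\le M$ at both data values, and the data values are within $M\sigma$ of each other. A new point is adjacent to any given point with probability at most $d=2M^2\sigma$. By continuity of translation in $L^2$, the edge probability $q_M$ satisfies

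$$
\frac{q_M}\sigma\to\|f_M\|_2^2\int_{-M}^MQ\Big(\frac{|w|}{\sqrt2}\Big)dw .
$$

Let $e_k$ be the probability that $k$ points span no edge. Given $k-1$ points, two new points are adjacent to each other and to none of the given points with probability at least $q_M-2(k-1)d^2$. The $k$ events that $\{j,k+1\}$ is the only edge among $k+1$ points are disjoint. Therefore

$$
e_k-e_{k+1}\ge k\,e_{k-1}\big(q_M-2(k-1)d^2\big)_+\ge k\,e_k\big(q_M-2(k-1)d^2\big).
$$

It follows that

$$
P_c\le e_n\le\exp\Big(-\binom n2q_M+4\binom n3d^2\Big).
$$

The last term of the exponent is $o(n^2\sigma)$ because $n\sigma\to0$. Taking the limit along the sequence and then letting $M\to\infty$ proves (8). ∎

## Appendix B: Proof of Theorem 2

We analyze a generating function of $P_c$ in three ancillary lemmas, and then extract its $n$-th coefficient.

In this appendix a pair $(x,z)$ represents the point $(x,x+z)$. For integrable $w\ge0$ on $\mathbb R^2$, let

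$$
\Xi(w)=\sum_{k\ge0}\frac1{k!}\int1_{\{\xi_1,\dots,\xi_k\text{ form a chain}\}}\prod_{i=1}^kw(\xi_i)\,d\xi_i .
$$

Subsets of chains are chains, so $\Xi(w)\le\Xi(w+w')\le\Xi(w)e^{\|w'\|_1}$. Hence

$$
|\log\Xi(w)-\log\Xi(w')|\le\|w-w'\|_1 . \tag{19}
$$

Since $X/\sigma$ has density $\sigma f(\sigma\,\cdot)$,

$$
\Theta(u):=\sum_{k\ge0}\frac{(ne^u)^k}{k!}P_c(k,\sigma)=\Xi\big(n\sigma e^uf(\sigma\,\cdot)\otimes\phi\big). \tag{20}
$$

**Lemma 3.** *The function $\Psi$ is real analytic on $[0,\infty)$, with $\Psi(0)=0$, $\Psi'(0)=1$ and $0<\Psi'\le1$. The function $u\mapsto\Psi(e^u)$ has a positive second derivative, and its first derivative tends to infinity as $u\to\infty$. For every $b\ge0$,*

$$
\lim_{L\to\infty}L^{-1}\log\Xi(b1_{[0,L]}\otimes\phi)=\Psi(b). \tag{21}
$$

*Proof.* For $t\ge0$, the operator $K_t$ is self-adjoint and Hilbert–Schmidt with a positive kernel. By Jentzsch's theorem, $\lambda(t)$ is a simple eigenvalue, is strictly largest in modulus, and has a positive eigenfunction. The family $K_t$ is entire in $t$, so this simple isolated eigenvalue is real analytic on $[0,\infty)$ [15, Ch. VII]. Also $\lambda(0)=1$.

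We have $\sum_{i<k}(Z_i-Z_{i+1})_+=\frac12\sum_{i<k}|Z_i-Z_{i+1}|+\frac12(Z_1-Z_k)$. Hence, as $k\to\infty$,

$$
M_k(t):=\mathbb E\,e^{-t\sum_{i<k}(Z_i-Z_{i+1})_+}
=\big\langle e^{-tz/2},K_t^{k-1}e^{tz/2}\big\rangle=(c_t+o(1))\lambda(t)^{k-1}, \tag{22}
$$

with $c_t>0$. Thus $\log\lambda=\lim_kk^{-1}\log M_k$ is convex and nonincreasing. It follows that $t/\lambda(t)$ has derivative at least $1$, with equality at $0$. This gives the first assertions.

The inverse of $u\mapsto\Psi(e^u)$ is $t\mapsto\log t-\log\lambda(t)$, which has a positive first derivative and a second derivative at most $-t^{-2}$. So $\Psi(e^u)$ has a positive second derivative. Moreover $\lambda(t)\ge\langle1,K_t1\rangle\ge c/(1+t)$, so $\Psi(b)\ge c'\sqrt b$ for large $b$. By convexity, the derivative of $\Psi(e^u)$ tends to infinity.

Finally, $\log\Xi(b1_{[0,L]}\otimes\phi)$ is subadditive in $L$ and lies in $[0,bL]$, so the limit in (21) exists. Points with $x_1<\dots<x_k$ form a chain exactly when $x_{i+1}-x_i>z_i-z_{i+1}$ for all $i$. Integrating over the $k+1$ gaps, as in [12], gives for $t>0$

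$$
\int_0^\infty e^{-tL}\,\Xi(b1_{[0,L]}\otimes\phi)\,dL=\frac1t+\sum_{k\ge1}\frac{b^kM_k(t)}{t^{k+1}} .
$$

By (22), the series converges exactly when $b\lambda(t)<t$, that is, when $t>\Psi(b)$. This identifies the limit. ∎

By Lemma 3 and dominated convergence, $H_s$ is continuously differentiable and strictly convex. We have $0<H_s'(u)\le e^u$, and $H_s'(u)\to\infty$ as $u\to\infty$ by monotone convergence. So $u_s$ is the unique solution of $H_s'(u)=1$.

**Lemma 4.** *If $n\to\infty$ and $n\sigma\to s\in(0,\infty)$, then $n^{-1}\log\Theta(u)\to H_s(u)$ for every $u$.*

*Proof.* By (19) and (20), it suffices to show that, for every integrable $g\ge0$,

$$
\sigma\log\Xi(g(\sigma\,\cdot)\otimes\phi)\to\int\Psi(g)\quad\text{as }\sigma\to0 .
$$

Both sides are $1$-Lipschitz in $g\in L^1$. We may therefore take $g$ to be constant on each of finitely many bounded intervals, at mutual distances greater than some $2\delta>0$, and zero elsewhere.

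By (19), restricting $\phi$ to $|z|\le\delta/\sigma$ changes the left side by $o(1)$. After this restriction, points from different intervals are always concordant, so $\Xi$ factorizes over the intervals. Remove the restriction in each factor using (19), and apply (21). ∎

For smooth $f$, the error $o(n)$ in $\log\Theta$ improves to $o(1)$. The reason is that a reflection symmetry cancels the first-order effect of the variation of $f$.

**Lemma 5.** *Let $f,f',f''$ be bounded, and fix $S,U<\infty$. Uniformly over $s=n\sigma\in(0,S]$ and $|u|\le U$,*

$$
\log\Theta(u)=nH_s(u)+O(n^{-1+o(1)}).
$$

*Proof.* Put

$$
B=Se^U\|f\|_\infty,\qquad r=4\sqrt{\log n},\qquad K=\lceil2e^{2Br}\log n\rceil,\qquad\ell=(K+1)r=n^{o(1)} .
$$

Let $\bar\phi=\phi1_{[-r/2,r/2]}$, so that $\|\phi-\bar\phi\|_1\le n^{-2}$. With this truncated noise, points whose first coordinates differ by more than $r$ are concordant.

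For an integrable function $0\le b\le B$, let $\mathbb P_b$ be the law of a Poisson process of intensity $b\otimes\bar\phi$, conditioned to be a chain. Let $C(x,z)$ be the set of points concordant with $(x,z)$, and define

$$
\Omega_x(b)=\int\bar\phi(z)\,\mathbb P_b\big(\text{all points lie in }C(x,z)\big)\,dz
=\frac{\int\bar\phi(z)\,\Xi\big((b\otimes\bar\phi)1_{C(x,z)}\big)\,dz}{\Xi(b\otimes\bar\phi)} . \tag{23}
$$

Termwise differentiation of $\tau\mapsto\Xi(\tau b\otimes\bar\phi)$ gives

$$
\log\Xi(b\otimes\bar\phi)=\int_0^1\!\!\int b(x)\,\Omega_x(\tau b)\,dx\,d\tau . \tag{24}
$$

*Step 1: locality.* We claim that if $b=\tilde b$ on $[x-\ell,x+\ell]$, then

$$
|\Omega_x(b)-\Omega_x(\tilde b)|\le2n^{-2}. \tag{25}
$$

Split each of $[x-\ell,x-r]$ and $[x+r,x+\ell]$ into $K$ blocks of length $r$. Given all points outside a block, the block is empty with probability $1/\Xi(w)$ for some $w$ with $\|w\|_1\le Br$. This is at least $e^{-Br}$.

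Draw independent samples from $\mathbb P_b$ and $\mathbb P_{\tilde b}$. Let $E$ be the event that, on each side of $x$, some block is empty in both samples. Then $\Pr(E^c)\le2(1-e^{-2Br})^K\le2n^{-2}$.

On $E$, exchange the parts of the two samples that lie between the innermost such blocks, as in [13]. The results are again chains, because points separated by an empty block are concordant. The exchange is an involution of $E$, and it preserves the joint law because $b=\tilde b$ on the exchanged region. Since $\Omega_x$ is the mean of a $[0,1]$-valued function of the points in $[x-r,x+r]$, (25) follows.

*Step 2: cancellation of the linear term.* Let $b_\theta=\beta1_{[-\ell,\ell]}+\theta\eta$ for $\theta\in[0,1]$, where $\eta$ is supported on $[-\ell,\ell]$ and $0\le b_0,b_1\le B$. Write $\omega(\beta)=\Omega_0(b_0)$, and write $\Omega_0(b_\theta)=A(\theta)/D(\theta)$ as in (23).

Differentiate termwise and drop the constraints on the points weighted by $\eta$. This gives $|A^{(j)}|,|D^{(j)}|\le\|\eta\|_1^jD$ for $j=0,1,2$. Hence

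$$
|(A/D)'|\le2\|\eta\|_1,\qquad|(A/D)''|\le6\|\eta\|_1^2 .
$$

The first derivative at $\theta=0$ is a linear functional of $\eta\in L^1$ of norm at most $2$. The reflection $(x,z)\mapsto(-x,-z)$ preserves concordance, $b_0$ and $\bar\phi$. Therefore this functional depends only on the even part $\eta_e$ of $\eta$. By Taylor's theorem,

$$
|\Omega_0(b_1)-\omega(\beta)|\le2\|\eta_e\|_1+3\|\eta\|_1^2 . \tag{26}
$$

*Step 3: integration.* Take $b(x)=se^uf(\sigma x)$, so that $\|b\|_1=ne^u$. For given $x$ and $\tau$, let $\beta=\tau b(x)$ and $\eta(y)=\tau(b(x+y)-b(x))1_{\{|y|\le\ell\}}$. The bounds on $f'$ and $f''$ give $\|\eta\|_1=O(\sigma\ell^2)$ and $\|\eta_e\|_1=O(\sigma^2\ell^3)$. By translation invariance, (25), (26) and $\sigma\le S/n$,

$$
\Omega_x(\tau b)=\omega(\tau b(x))+O(n^{-2}\ell^4).
$$

Next apply (24) to $\beta1_{[0,L]}$, divide by $L$, and let $L\to\infty$ with $n$ fixed. By (19), (21) and (25),

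$$
\Big|\Psi(\beta)-\beta\int_0^1\omega(\tau\beta)\,d\tau\Big|\le3\beta n^{-2}\qquad(0\le\beta\le B).
$$

Substitute the last two estimates in (24), and remove the truncation using (19). We obtain $\log\Theta(u)=\int\Psi(b)+O(n^{-1}\ell^4)$, where $\int\Psi(b)=nH_s(u)$. ∎

We now extract coefficients. Given $u$, let $N$ be the random variable with

$$
\Pr(N=k)=\pi_k=\frac{(ne^u)^kP_c(k,\sigma)}{k!\,\Theta(u)},\qquad\text{so that}\quad\mathbb E\,e^{yN}=\frac{\Theta(u+y)}{\Theta(u)} . \tag{27}
$$

**Proof of (i).** Take $u=u_s$. The inequality $\pi_n\le1$, Lemma 4 and Stirling's formula give $\limsup n^{-1}\log P_c\le-I(s)$.

Now take $u>u_s$, put $\beta=H_s'(u)>1$, and let $0<\epsilon<\beta-1$. By Lemma 4, the differentiability of $H_s$ and the Chernoff bound, $N/n\to\beta$ in probability. Since $P_c(k,\sigma)\le P_c(n,\sigma)$ for $k\ge n$, we have for large $n$

$$
\frac{\Theta(u)}2\le P_c(n,\sigma)\sum_{|k-\beta n|\le\epsilon n}\Big(\frac{ne^{u+1}}k\Big)^k .
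$$

Letting $n\to\infty$ and then $\epsilon\to0$ yields

$$
\liminf n^{-1}\log P_c\ge H_s(u)-\beta(1+u-\log\beta).
$$

As $u\downarrow u_s$, we have $\beta\to1$, and the right side tends to $-I(s)$. ∎

**Proof of (ii).** The function $\Psi(b)/b$ is smooth on $[0,\infty)$ and $f$ is bounded. Hence $H_s(u)$ and its first two derivatives in $u$ are jointly continuous on $s\ge0$, with $H_0(u)=e^u$. By Lemma 3, $H_s''>0$. Thus $u_s$ and $v(s)$ extend continuously to $[0,S]$, with $v>0$.

It suffices to consider a sequence with $s\to s_*\in[0,S]$. Put $v_*=v(s_*)$ and take $u=u_s$ in (27). By Lemma 5 and $H_s'(u_s)=1$,

$$
\log\mathbb E\,e^{y(N-n)/\sqrt n}\to v_*y^2/2\qquad\text{for every real }y.
$$

So $(N-n)/\sqrt n$ converges in law to $\mathcal N(0,v_*)$.

We turn this into a local limit by using Lemma 1. Put $a=ne^{u_s}\asymp n$ and $h=\lfloor\sqrt n\rfloor$, and note that $\pi_{k+1}/\pi_k=ar_k/(k+1)$. For large $n$, the Gaussian limit gives

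$$
\Pr(n-2h\le N<n-h)>\Pr(n-3h\le N<n-2h).
$$

Hence some $j\in[n-3h,n-h]$ has $\pi_{j+1}\ge\pi_j$. Likewise, some $j'\in[n+h,n+3h]$ has $\pi_{j'+1}\le\pi_{j'}$. For $|k-n|\le h$, (3) then gives

$$
\frac{j+1}a-\frac{k-j}j\le r_k\le\frac{j'+1}a+\frac{j'-k}k .
$$

Therefore $\pi_{k+1}/\pi_k=1+O(n^{-1/2})$ in this range. It follows that $|\log(\pi_k/\pi_n)|\le C\delta$ for $|k-n|\le\delta\sqrt n$, with $C$ independent of $\delta\in(0,1)$. Sum over these $k$, use the Gaussian limit, and let $\delta\to0$. This shows that $\sqrt n\,\pi_n\to(2\pi v_*)^{-1/2}$.

Finally, (27), Lemma 5 and Stirling's formula give

$$
P_c(n,\sigma)=n!\,a^{-n}\,\Theta(u_s)\,\pi_n=(1+o(1))\,v_*^{-1/2}e^{-nI(s)} .
$$

Since $v(s)\to v_*$, this proves (12). ∎

## Appendix C: Proof of Theorem 3

Let $\mu$ be the law of $X$. For a bounded interval $A$ of length $|A|$, use $a=f1_A$ and $b(y)=\sup_{x\in A}\phi_\sigma(y-x)$ in (4). This gives

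$$
\|p1_{\{x\in A\}}\|_\otimes\le\sqrt{\mu(A)\big(1+\phi(0)|A|/\sigma\big)} . \tag{28}
$$

For an integer $M\ge1$, let $T_M$ be the part of the sum (13) over the intervals outside $[-M,M)$. Then $T_M\to0$, and by subadditivity,

$$
\|p1_{\{x\notin[-M,M)\}}\|_\otimes\le T_M\sqrt{1+\phi(0)/\sigma}. \tag{29}
$$

So $\Lambda$ is bounded on compact subsets of $(0,\infty)$. By passing to subsequences, it suffices to treat three cases.

**Case 1: $\sigma\to\infty$.** By (28) with $A=[-M,M)$ and (29), $\limsup\|p\|_\otimes\le1+T_M$ for every $M$. Thus $\Lambda(\sigma)\to0$, and (14) follows from (7).

**Case 2: $\sigma\to0$.** Partition $[-M,M)$ into dyadic intervals of a fixed length, and let $\bar f$ be the average of $f$ on each. By (28) and (29),

$$
\limsup_{\sigma\to0}\sqrt\sigma\,\|p\|_\otimes\le\sqrt{\phi(0)}\Big(\int_{-M}^M\sqrt{\bar f}+T_M\Big).
$$

As the partition is refined, $\bar f\to f$ in $L^1[-M,M]$, so the integral tends to $\int_{-M}^M\sqrt f$. Letting $M\to\infty$ gives $\limsup\sigma e^{\Lambda(\sigma)}\le C_f$.

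For the converse, fix $\delta>0$. Cover $[-M,M)$ by $K=\lceil2M/(\delta\sigma)\rceil=o(n)$ consecutive intervals of length $\delta\sigma$, with masses $\mu_1,\dots,\mu_K$. Restrict the last integral in (6) to configurations in which all coordinates lie in these intervals, and each interval contains equally many $x_i$ and $y_i$. Matching within intervals gives

$$
G_n\ge(\delta\phi(\delta))^n\sum_{n_1+\dots+n_K=n}\binom{n}{n_1,\dots,n_K}^2\prod_j\mu_j^{n_j}
\ge\frac{(\delta\phi(\delta))^n\big(\sum_j\sqrt{\mu_j}\big)^{2n}}{\binom{n+K-1}{n}},
$$

where the second step is Cauchy–Schwarz. The denominator is $e^{o(n)}$, and $\sum_j\sqrt{\delta\sigma\mu_j}\ge\int_{-M}^M\sqrt f$. Letting $\delta\to0$ and $M\to\infty$ after $n\to\infty$, we get $\liminf\sigma G_n^{1/n}\ge C_f$.

Together with (7), these two bounds prove (14). Taking $n=\lceil\sigma^{-2}\rceil$ also proves (15).

**Case 3: $\sigma\to\sigma_0\in(0,\infty)$.** Fix $\epsilon\in(0,1)$. Use (29), and then restrict the function $b$ used in (28) to large $|y|$. This gives a bounded rectangle $\mathcal R$ with $\|p1_{\mathcal R^c}\|_\otimes\le\epsilon$ for all $\sigma$ near $\sigma_0$.

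Partition $\mathcal R$ into finitely many cells $A_j\times B_k$, and choose constants $c_{jk}>0$, such that

$$
c_{jk}\le\phi_\sigma(y-x)\le e^\epsilon c_{jk}\quad\text{on }A_j\times B_k
$$

for all $\sigma$ near $\sigma_0$. Discard the $A_j$ of zero mass, and put $w_{jk}=\mu(A_j)|B_k|c_{jk}$. By the convex–concave minimax theorem,

$$
V:=\inf_{\mathbf a,\mathbf b}\max_{j,k}\log\frac{w_{jk}}{a_jb_k}
=\max_\nu\Big\{\sum_{j,k}\nu_{jk}\log w_{jk}+\operatorname{Ent}(\nu^{(1)})+\operatorname{Ent}(\nu^{(2)})\Big\}.
$$

Here $\mathbf a,\mathbf b$ are positive probability vectors, $\nu$ is a probability matrix with marginals $\nu^{(1)},\nu^{(2)}$, and $\operatorname{Ent}$ is Shannon entropy.

In (4), use multiples of the functions equal to $a_jf/\mu(A_j)$ on $A_j$ and to $b_k/|B_k|$ on $B_k$. This gives

$$
e^{\Lambda(\sigma)/2}\le e^{(V+\epsilon)/2}+\epsilon .
$$

For a maximizer $\nu$, choose nonnegative integers $n_{jk}$ summing to $n$ with $n_{jk}/n\to\nu_{jk}$. Let $n_{j\cdot}$ and $n_{\cdot k}$ be the row and column sums. Restrict (6) to configurations with $n_{j\cdot}$ of the $x_i$ in $A_j$ and $n_{\cdot k}$ of the $y_i$ in $B_k$. Each such configuration admits a matching with $n_{jk}$ pairs in $A_j\times B_k$. Hence

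$$
G_n\ge\frac{n!}{\prod_jn_{j\cdot}!}\,\frac{n!}{\prod_kn_{\cdot k}!}\prod_{j,k}w_{jk}^{n_{jk}}=e^{nV+o(n)} .
$$

Since $\epsilon$ is arbitrary and $\Lambda$ is locally bounded, the last two displays and (7) prove (14). ∎

## Appendix D: Proof of Theorem 4

Put $\kappa=1/\sigma$. Shifting $X$ changes none of $P_c$, $\Lambda$, $m_n$ and $m$, so we assume $F^{-1}(1/2)=0$.

Chebyshev's inequality for increasing sequences and functions gives $m_n>0$ for $n\ge2$, and $m>0$. Under a finite second moment, the empirical quantile function converges to the true one in mean square in $L^2(0,1)$ [14]. Since $m_n/n$ is the expected inner product of the empirical quantile functions of $\mathbf X$ and $\mathbf Z$, it follows that $m_n/n\to m$.

**Step 1: $\limsup_{\sigma\to\infty}\sigma\Lambda(\sigma)\le m$.** Let $\psi=F^{-1}\circ\Phi$ and $g(z)=\int_0^z\psi$, and let $g^*$ be the convex conjugate of $g$. Both $g$ and $g^*$ are nonnegative. We have $xz\le g^*(x)+g(z)$, with equality at $x=\psi(z)$. Since $\psi(Z)$ has the law of $X$,

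$$
\mathbb E[g^*(X)]+\mathbb E[g(Z)]=m .
$$

Fix $\epsilon>0$. For $x$ with $g^*(x)<\infty$, define

$$
A(x)=1+\kappa\big(g^*(x)+\epsilon x^2\big),\qquad B(z)=\sup_x\frac{e^{\kappa xz-\kappa^2x^2/2}}{A(x)} .
$$

Then $p(x,y)\le f(x)A(x)\cdot\kappa\phi(\kappa y)B(\kappa y)$ almost everywhere. Consequently,

$$
\Lambda(\sigma)\le\mathbb E[A(X)-1]+\mathbb E[B(Z)-1]. \tag{30}
$$

For fixed $z$, the function $t\mapsto e^{tz-t^2/2}$ has a bounded second derivative. So for all small $\kappa$ and all $x$,

$$
e^{\kappa xz-\kappa^2x^2/2}\le1+\kappa xz+C_z\kappa^2x^2\le A(x)+\kappa g(z).
$$

Since $A\ge1$, this gives $\limsup_{\kappa\to0}(B(z)-1)/\kappa\le g(z)$.

To integrate this bound we need a majorant. Put $t=\kappa x$, so that $A(x)\ge1+\epsilon t^2/\kappa$. If $|t|\le1$, then

$$
\frac{e^{tz-t^2/2}}{A(x)}-1\le\Big(|t|e^{|z|}-\frac{\epsilon t^2}\kappa\Big)_+\le\frac{\kappa e^{2|z|}}{4\epsilon}.
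$$

If $|t|>1$, then $1+z^2\le t^2\big(3+2(z-t)^2\big)$, so

$$
\frac{e^{tz-t^2/2}}{A(x)}\le\frac{\kappa\,\phi(z-t)}{\epsilon t^2\phi(z)}\le\frac{C\kappa}{\epsilon(1+z^2)\phi(z)} .
$$

Thus $(B-1)/\kappa$ has a $\phi$-integrable majorant that does not depend on $\kappa$. The reverse Fatou lemma and (30) give $\limsup\sigma\Lambda(\sigma)\le m+\epsilon\mathbb E[X^2]$. Now let $\epsilon\to0$.

**Step 2: growing dimension.** Substituting $\mathbf y=\sigma\mathbf z$ in (6) gives

$$
G_n=\mathbb E\exp\Big(\kappa\sum_iX_{i:n}Z_{i:n}-\frac{\kappa^2}2\sum_iX_i^2\Big).
$$

By Jensen's inequality and (7),

$$
\frac{m_n}n-\frac{\kappa\,\mathbb E[X^2]}2\le\frac{\sigma\log G_n}n\le\sigma\Lambda(\sigma).
$$

With Step 1, this proves $\sigma\Lambda(\sigma)\to m$. It also proves $\sigma\log G_n/m_n\to1$ whenever $n$ and $\sigma$ both tend to infinity.

**Step 3: fixed dimension.** Let $\Gamma(\mathbf t)=\int_{\mathcal H}\prod_i\phi(z_i-t_i)\,d\mathbf z$, so that $P_c=\mathbb E\,\Gamma(\kappa X_{1:n},\dots,\kappa X_{n:n})$. The function $\Gamma$ is smooth with a bounded gradient, and

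$$
\Gamma(\mathbf 0)=\frac1{n!},\qquad\partial_i\Gamma(\mathbf 0)=\mathbb E\big[Z_i1_{\{\mathbf Z\in\mathcal H\}}\big]=\frac{\mathbb E[Z_{i:n}]}{n!}.
$$

Dominated convergence gives (18).

Every sequence with $\sigma\to\infty$ has a subsequence along which $n$ is constant or tends to infinity. Steps 2 and 3 therefore prove the uniform limit in (17). ∎
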